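# The Price of an Adaptive Adversary in Online Control of Unknown Time-Varying Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online control of an unknown linear time-varying system that is chosen by an adaptive adversary. For an oblivious adversary, Minasyan, Gradu, Simchowitz and Hazan obtained regret $\widetilde O(T^{2/3}+T\sigma)$ against disturbance response policies, where $\sigma^2$ is the system variability. They raised the problem of extending this guarantee to adaptive adversaries. We show that the extension is impossible and determine what replaces it.

Our main result is a lower bound that already holds for a scalar system with a known input matrix and one known cost. The minimax regret is $\widetilde\Theta(T^{2/3}+T\sigma^{2/5})$ for convex costs and $\widetilde\Theta(\sqrt T+T\sigma^{2/3})$ for strongly convex costs. Knowing $\sigma$ matters: every algorithm with sublinear regret on time-invariant systems suffers linear regret on some systems whose variability tends to zero.

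We match the lower bound with an efficient deterministic algorithm that has a guarantee on every time interval. As its one parameter varies, it attains the entire optimal tradeoff between levels of variability, up to logarithmic factors.

## 1 Introduction

Regret minimization gives finite-time guarantees for controlling linear systems under arbitrary bounded disturbances. One reason to extend it from linear time-invariant (LTI) to linear time-varying (LTV) systems is that the latter arise when a nonlinear plant is linearized along its trajectory. The learner then faces convex costs $c_t(x_t,u_t)$ and dynamics

$$x_{t+1}=A_tx_t+B_tu_t+w_t, \tag{1.1}$$

where $A_t,B_t,w_t$ are never revealed.

Minasyan, Gradu, Simchowitz and Hazan [12] showed that this problem is governed by the *system variability* $\sigma^2$, the mean squared deviation of the system's Markov operator from its time average. They proved regret bounds $\widetilde O(T^{2/3}+T\sigma)$ and $\Omega(T\sigma)$ when the sequence of systems is fixed in advance. A linearization, however, depends on where the learner has steered the state. For this reason they ask for guarantees against adaptive adversaries [12, Section 5]. They also ask which measure of variability is the right one.

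Adaptivity does not change the usual upper bounds when the matrices are known. We find that the same holds when they are unknown but constant. When they are both unknown and changing, adaptivity changes the exponent of $\sigma$.

### 1.1 Contributions

**A lower bound with a new exponent.** An adversary can hide an error $\delta$ in $A_t$ inside a bounded disturbance as long as the state is smaller than $1/\delta$. A test large enough to expose the error costs the learner about $\delta^{-2}$. On seeing the large state, the adversary removes the error for that one round. This spends only $\delta^2$ of its total variability $T\sigma^2$, so exhausting the adversary costs the learner $T\sigma^2/\delta^4$. Tolerating the error costs $T\delta$. The two costs balance at $\delta=\sigma^{2/5}$. Theorem 3.1 turns this calculation into a lower bound for all randomized algorithms.

**The full tradeoff.** Theorems 3.4 and 3.5 show that the lower bound is tight, whether or not $\sigma$ is known. The table omits logarithms.

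| Costs | Matrices fixed in advance (upper bounds) | Adaptive adversary, $\sigma$ known | Adaptive adversary, regret $E$ required at $\sigma=0$ |
|---|---|---|---|
| Convex | $T^{2/3}+T\sigma$ [12] | $T^{2/3}+T\sigma^{2/5}$ | $E+T(\sigma^2T/E)^{1/4}$ |
| Strongly convex | $\sqrt T+T\sigma$ (Theorem 4.2) | $\sqrt T+T\sigma^{2/3}$ | $E+T(\sigma^2T/E)^{1/2}$ |

The last two columns are tight. The last column is capped at $T$ and applies for $E\ge T^{2/3}$ and $E\ge\sqrt T$, respectively.

**The source of the difficulty.** Adaptivity of $A_t$ alone yields the lower bound, against each of the three policy classes of [12]. Adaptive disturbances and costs alone still permit a bound linear in $\sigma$. If variability is measured by a $q$-th moment, the exponent for convex costs is $q/(q+3)$. Among these measures, only the maximal deviation supports a linear bound.

**Paper Structure.** Section 2 describes the model. Section 3 presents the lower bound and the matching algorithm. Section 4 varies the benchmark, the adversary and the measure of variability, and Section 5 lists open questions. The appendices contain the full proofs.

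### 1.2 Related Work

**Low-Regret Control:** The nonstochastic model is due to Agarwal et al. [1]. For unknown LTI systems and oblivious disturbances, regret $\widetilde O(T^{2/3})$ is attainable with convex costs [7, 14], and $\widetilde O(\sqrt T)$ with strongly convex costs [13]. Guarantees for known systems extend to adaptive adversaries [13, 17]. Chen and Hazan [4] identify an LTI system under adversarial noise by injecting large coordinate impulses, and our probes follow this idea. That bounded noise can conceal a model error is classical in worst-case identification [15].

**Time-Varying Dynamics:** Known LTV systems are treated in [6]. The closest work to ours is [12], whose analysis uses the independence of the dynamics from the exploratory inputs. Yu, Gupta and Wierman [18] study stabilization of unknown LTV systems. Luo, Gupta and Kolar [10] obtain dynamic regret $\widetilde O(V^{2/5}T^{3/5})$ for stochastic linear quadratic control with path length $V$. Their exponent comes from tracking an oblivious drift and has a different origin from ours.

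**Corruption-Robust Learning:** In linear bandits, an attacker who sees the action can force linear regret by corrupting every exploratory round, with a budget comparable to the uncorrupted regret [3, 8]. Our adversary uses this principle together with the disturbance, which conceals all small experiments for free. Layered estimates for an unknown corruption level appear in [11]. Our rule for combining estimates is in the spirit of Lepskii's method [9].

**Online Convex Optimization:** Our controller uses online gradient descent [19], interleaved copies to handle delay [16], and the constraint reduction of Cutkosky and Orabona [5]. Using curvature to obtain quadratic sensitivity to model error follows [13, 14].

## 2 Problem Setting

The system (1.1) has states in $\mathbb R^{d_x}$ and unconstrained inputs in $\mathbb R^{d_u}$. It starts at $x_1=0$ and runs for a known horizon $T\ge2$. In round $t$, an *adaptive adversary* chooses $(A_t,B_t,w_t,c_t)$ as a function of $u_1,\dots,u_{t-1}$. It therefore knows $x_t$. The learner plays $u_t$ and then observes $c_t$ and $x_{t+1}$.

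**Regret.** For an interval $I\subseteq[T]$ and a policy class $\Pi$, let

$$\mathrm{Regret}_I=\sum_{t\in I}c_t(x_t,u_t)-\inf_{\pi\in\Pi}\sum_{t\in I}c_t(x_t^\pi,u_t^\pi).$$

Each $\pi$ is run from round 1 on the realized sequence $(A_t,B_t,w_t,c_t)$. This is the definition in [12], and the convention used for adaptive environments in [17]. Letting an unrestricted adversary react afresh to each comparator rules out sublinear regret even without dynamics [2]. The subscript $T$ stands for $I=[T]$.

**Key objects.** Let $x_t^{\rm nat}$ be the state under zero input. The Markov operator $G_t$ has blocks $G_t^{[i]}=A_t\cdots A_{t-i+1}B_{t-i}$ for $0\le i<t$, so that

$$x_{t+1}=x_{t+1}^{\rm nat}+\sum_{i<t}G_t^{[i]}u_{t-i}. \tag{2.1}$$

States and inputs with nonpositive indices are zero.

**Assumptions.** We use the assumptions of [12], with an optional curvature parameter $\alpha\in[0,1]$. The case $\alpha=0$ is theirs.

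**Assumption 1.** $\|x_t^{\rm nat}\|\le R_{\rm nat}$ for all $t$.

**Assumption 2.** $\sum_{i\ge h}\|G_t^{[i]}\|_{\rm op}\le R_G\rho^h$ for all $t$ and $h\ge0$, where $\rho\in(0,1)$.

**Assumption 3.** The function $c_t(x,u)-\alpha\|u\|^2$ is jointly convex. Moreover, $0\le c_t(x,u)\le L\max\{1,\|x\|^2+\|u\|^2\}$, and all subgradients of $c_t$ have norm at most $L\max\{1,\|x\|+\|u\|\}$.

An adversary is *admissible* if every sequence it generates satisfies these assumptions. We fix constants $R_{\rm nat},L\ge4$, $R_G\ge2$ and $\rho\ge1/2$, which accommodate our examples.

### 2.1 Benchmarks and Variability

Unless stated otherwise, $\Pi$ is the class of disturbance response (DRC) policies

$$u_t^\pi=\sum_{i=0}^{m-1}M^{[i]}x_{t-i}^{\rm nat},\qquad \sum_i\|M^{[i]}\|_{\rm op}\le R_M,$$

with $m,R_M\ge1$. Disturbance action (DAC) policies use $w_{t-i-1}$ in place of $x_{t-i}^{\rm nat}$, with $w_t=0$ for $t\le0$. State feedback policies play $u_t^\pi=Kx_t^\pi$.

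**Definition 2.1** (System variability [12]). For a fixed operator $\bar G=(\bar G^{[i]})_{i\ge0}$, let

$$\xi_t(\bar G)=\Big(\sum_{i<t}\|G_t^{[i]}-\bar G^{[i]}\|_F^2\Big)^{1/2},\qquad 
\mathrm{Var}_I=\min_{\bar G}\frac1{|I|}\sum_{t\in I}\xi_t(\bar G)^2 .$$

Only the lags that exist at time $t$ are counted, so an LTI system has variability zero.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a factor $C$ polynomial in $L,R_{\rm nat},R_G,R_M,m,d_u,(1-\rho)^{-1}$ and $\log T$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide the same factors. The price per round of a model error $\delta$ will be

$$\varphi_\alpha(\delta)=\min\{\delta,\delta^2/\alpha\}.$$

Here and below, a term with $\alpha=0$ in its denominator is omitted from a minimum. The function $\varphi_\alpha$ is increasing. It satisfies $\varphi_\alpha(\lambda\delta)\le\lambda^2\varphi_\alpha(\delta)$ for $\lambda\ge1$, and $\varphi_\alpha(\delta)\ge\delta^2$ for $\delta\le1$.

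## 3 Online Control against Adaptive Adversaries

### 3.1 A Regret Lower Bound

Our instances are scalar, with $B_t=1$ and the fixed cost

$$c^\alpha(x,u)=\alpha(x^2+u^2)+(1-\alpha)\Big(\tfrac12(x-u)^2+\mathrm{dist}(x,[0,1])^2\Big).$$

This cost satisfies Assumption 3 with $L=4$. For $\alpha=1$ it is the standard quadratic cost. The *reference instance* $\mathcal Z_0$ has $A_t=0$ and $w_t=1$, so $x_{t+1}=u_t+1$. Define

$$\delta_\star(E,\sigma)=\min\Big\{1,\ \big(\sigma^2T/E\big)^{1/4}+E^{-1/2}\Big\}.$$

**Theorem 3.1.** There are universal constants $c,C>0$ with the following property. Let $\alpha\in[0,1]$, $\sigma\ge0$ and $E\ge1$. Suppose a possibly randomized algorithm has expected regret at most $E$ on $\mathcal Z_0$. Then some admissible adaptive adversary, with $d_x=d_u=1$, $B_t=1$ and $c_t=c^\alpha$, ensures $\mathrm{Var}_T\le\sigma^2$ on every trajectory and

$$\mathbb E[\mathrm{Regret}_T]\ \ge\ c\,T\varphi_\alpha\big(\delta_\star(E,\sigma)\big)-C .$$

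The adversary $\mathcal Z_\chi(\delta,N)$ has a sign $\chi\in\{\pm1\}$, a scale $\delta\in(0,1/8]$ and an integer budget $N\ge0$. Call round $t$ *loud* if $|x_t-\frac12|>1/\delta$, and *quiet* otherwise. Let $\tau$ be the $(N+1)$-st loud round, with $\tau=\infty$ if there is none. With $a=\chi\delta$, the adversary plays

$$(A_t,w_t)=\begin{cases}(a,\ 1-ax_t)&\text{if } t<\tau\text{ and } t \text{ is quiet},\\ (0,\ 1)&\text{if } t<\tau\text{ and } t\text{ is loud},\\ (a,\ 1-a/2)&\text{if } t\ge\tau .\end{cases} \tag{3.1}$$

*Proof Sketch.* Until round $\tau$, the learner sees exactly what it would see on $\mathcal Z_0$. A loud round costs order $\delta^{-2}$ there, so a budget $N$ of order $\delta^2E$ is rarely exhausted. The total variability is $O(N\delta^2)=O(\delta^4E)$. A comparator that knows $\chi$ shifts its operating point and gains order $\varphi_\alpha(\delta)$ per round. The learner cannot match this gain for both signs. Appendix A gives the proof.

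**Corollary 3.2.** For every $\alpha\in[0,1]$:

(a) If an algorithm has expected regret $o(T)$ on $\mathcal Z_0$, then it has expected regret $\Omega(T)$ against some adaptive adversaries with $\mathrm{Var}_T\to0$.

(b) If an algorithm's inputs are bounded independently of $T$, then it has expected regret $\Omega(T)$ on an LTI system with adaptive disturbances. This includes Algorithm 2 of [12].

(c) For deterministic algorithms, Theorem 3.1 holds with an oblivious adversary.

Part (a) rules out every guarantee of the form $Tf(\mathrm{Var}_T)+o(T)$ with $f(z)\to0$ as $z\to0$, unless the algorithm is tuned to the variability.

### 3.2 Estimation at Multiple Scales

The construction suggests how to estimate. Large impulses overcome the disturbance, but they must be rare, which makes them cheap to corrupt. Small impulses are less accurate, but they can be frequent. We spend equal energy at every scale, and allow each scale only a limited correction to the previous one.

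Given a parameter $p\in[1/T,1]$, set

$$h=\Big\lceil\frac{\log T}{\log(1/\rho)}\Big\rceil,\qquad \ell=d_uh,\qquad J=\lfloor\log_4(pT)\rfloor,\qquad n_k=4^k\ell\lceil1/p\rceil,$$

$$R=R_MR_{\rm nat},\qquad X=R_{\rm nat}+R_G(R+1),\qquad \nu=X\sqrt\ell .$$

Estimates consist of $h$ blocks. Their norms, and their distances to any $\bar G$, are Frobenius norms over these blocks.

> **Algorithm 1: Multiscale Estimation**
>
> **Input:** $p$ and an offset $\omega\in\{0,\dots,n_J-1\}$. Initialize $Y_0=\dots=Y_J=0$.
>
> 1. Start a *probe* in every round $t_0\equiv\omega\pmod{n_0}$. Its *level* is the largest $k\le J$ with $t_0\equiv\omega\pmod{n_k}$.
> 2. A probe of level $k$ lasts $\ell$ rounds. For $j=1,\dots,d_u$, play the *impulse* $2^ke_j$ in round $t_j=t_0+(j-1)h$. Play zero in its other rounds.
> 3. When the probe ends, form $Y$ by $Y^{[i]}e_j=2^{-k}x_{t_j+i+1}$ for $0\le i<h$. Overwrite each of $Y_0,\dots,Y_k$ with $Y$.
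> 4. Set $P_0=Y_0$. For $j=1,\dots,J$, let $P_j$ be the projection of $Y_j$ onto the ball of radius $3\nu2^{-j}$ around $P_{j-1}$. The current estimate $\widehat G$ is $P_J$, initially zero.

The next lemma shows that the estimate competes with every scale, however badly the larger impulses have been corrupted.

**Lemma 3.3.** Let $k\le J$. Suppose $\|Y_j-\bar G\|\le\nu2^{-j}+b_j$ with $b_j\ge0$ for $0\le j\le k$. Then

$$\|\widehat G-\bar G\|\le4\nu2^{-k}+2\sum_{j\le k}b_j .$$

*Proof.* We show by induction on $j\le k$ that $\|P_j-\bar G\|\le\nu2^{-j}+2\sum_{i\le j}b_i$. The case $j=0$ is immediate. For $j\ge1$, the induction hypothesis gives

$$\|Y_j-P_{j-1}\|\le3\nu2^{-j}+b_j+2\sum_{i<j}b_i .$$

The projection therefore moves $Y_j$ by at most $b_j+2\sum_{i<j}b_i$, and the triangle inequality completes the induction. Finally, $\|P_J-P_k\|\le\sum_{j>k}3\nu2^{-j}\le3\nu2^{-k}$. ∎

### 3.3 Matching Regret Bounds for Control

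Call round $t$ *active* if no impulse is scheduled in $[t-h-m,t]$. In active rounds the controller applies a learned linear map to the observed vector

$$f_t=(x_t,\dots,x_{t-m+1},\,u_{t-1},\dots,u_{t-m-h+1}).$$

It never estimates $x_t^{\rm nat}$. The model enters only through the gradient, which lets one analysis cover all values of $\alpha$. Let $\Theta$ be the set of matrices of the appropriate size with Frobenius norm at most $D=\sqrt{d_u}R_M(1+hR_G)$.

> **Algorithm 2: Control with Multiscale Probing**
>
> **Input:** $p,\omega$. Run Algorithm 1, and let $\widehat G_t$ be its estimate at the start of round $t$. Initialize $\theta_1=\dots=\theta_{h+1}=0$.
>
> 1. In an inactive round $t$, play the scheduled impulse if there is one, and zero otherwise. Set $(\gamma_t,\gamma'_t)=0$ and $\theta_{t+h+1}=\theta_t$.
> 2. In an active round $t$, play the projection $u_t$ of $\theta_tf_t$ onto the ball of radius $R$. Let $o_t$ be the unit vector along $\theta_tf_t-u_t$, or zero if this difference vanishes. Record a subgradient $(\gamma_t,\gamma'_t)\in\partial c_t(x_t,u_t)$.
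> 3. For each active $t$, at the end of round $t+h$, compute
> $$\hat g_t=\gamma_t'+\sum_{i<h}(\widehat G_t^{[i]})^\top\gamma_{t+i+1},\qquad \tilde g_t=\hat g_t+\|\hat g_t\|o_t,$$
> $$\theta_{t+h+1}=\mathrm{Proj}_\Theta\big(\theta_t-T^{-1/2}\tilde g_tf_t^\top\big).$$

For a fixed offset the algorithm is deterministic. It uses neither $\alpha$ nor the variability, and its time per round is polynomial in $d_x,d_u,m,h$ and $\log T$.

**Theorem 3.4.** For every $p$ and $\omega$, every sequence satisfying Assumptions 1–3, and every interval $I$, Algorithm 2 satisfies

$$\mathrm{Regret}_I\lesssim pT+|I|\,\varphi_\alpha(\delta_I),\qquad 
\delta_I=\min\Big\{1,\ (\mathrm{Var}_I/p)^{1/4}+(p|I|)^{-1/2}\Big\}.$$

*Proof Sketch.* The probes cost $\widetilde O(pT)$. The estimate $Y_k$ is replaced every $n_k\approx4^k/p$ rounds, so corrupting it magnifies the adversary's variability by at most this factor. By Lemma 3.3, the root mean square error is about $\min_k(2^{-k}+2^k\sqrt{\mathrm{Var}_I/p})$, plus a term for the start of the interval. An error $\varepsilon$ costs the controller $\widetilde O(\varphi_\alpha(\varepsilon))$ per round. Appendix B gives the proof.

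The bound holds sequence by sequence, so it applies even if the adversary sees $u_t$ before moving. For $I=[T]$ and $p=E/T$, we have $\delta_I=\delta_\star(E,\sqrt{\mathrm{Var}_T})$, the quantity in the lower bound.

Write $\mathcal R_{\mathcal A}(\sigma)$ for the supremum of the expected regret of an algorithm $\mathcal A$ over admissible adaptive adversaries that ensure $\mathrm{Var}_T\le\sigma^2$.

**Theorem 3.5.** Let $\alpha\in[0,1]$, and let $T$ exceed a universal constant.

(a) For every $\sigma\in[0,1]$,

$$\inf_{\mathcal A}\mathcal R_{\mathcal A}(\sigma)=\widetilde\Theta\Big(\min\big\{T^{2/3},\sqrt{T/\alpha}\big\}+T\min\big\{\sigma^{2/5},(\sigma/\alpha)^{2/3}\big\}\Big).$$

The same rate is minimax for deterministic algorithms against oblivious adversaries.

(b) For every algorithm $\mathcal A$, there is a value of $p$ for which Algorithm 2 has worst-case regret $\lesssim1+\mathcal R_{\mathcal A}(\sigma)$ at all $\sigma$ simultaneously.

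For example, take $\alpha=0$ and total variability $T\sigma^2=1$. The oblivious guarantee of [12] is $\widetilde O(T^{2/3})$. An adaptive adversary forces $\Omega(T^{4/5})$, and it forces $\Omega(T^{5/6})$ on any algorithm that keeps $O(T^{2/3})$ regret on LTI systems.

## 4 Other Benchmarks, Adversaries and Measures of Variability

The DRC, DAC and feedback classes are incomparable on LTV systems [12, Theorem 2.1]. One extra coordinate makes our lower bound apply to all three. It also removes the need for adaptive disturbances.

**Theorem 4.1.** Theorem 3.1 holds for a reference instance and adversaries with $d_x=2$ and $d_u=1$ in which $B_t$, $w_t$ and $c_t$ are constant and known, and only $A_t$ is adaptive. The benchmark may be the DRC class, the DAC class, or the state feedback class $\{K=(0,k):|k|\le1\}$. These feedback gains stabilize every sequence produced, with uniform constants.

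Against an oblivious adversary, sublinear regret relative to stabilizing state feedback is possible at any variability [12, Theorem 4.1]. Against an adaptive adversary, no single algorithm achieves this even on all systems of vanishing variability.

Conversely, adaptivity of the matrices is needed for the new exponents.

**Theorem 4.2.** Suppose $(A_t,B_t)_{t\le T}$ is fixed in advance, while an admissible adversary chooses $w_t$ and $c_t$ adaptively. Let $E_0=\min\{T^{2/3},\sqrt{T/\alpha}\}$. With $p=E_0/T$ and a uniformly random offset, Algorithm 2 satisfies, on every interval $I$,

$$\mathbb E[\mathrm{Regret}_I]\lesssim E_0+|I|\sqrt{\mathrm{Var}_I}.$$

Finally, one might hope to restore a linear bound by changing the measure of variability. For $q\in[1,\infty)$, define

$$\sigma_q=\min_{\bar G}\Big(\frac1T\sum_{t\le T}\xi_t(\bar G)^q\Big)^{1/q},\qquad \sigma_\infty=\min_{\bar G}\max_{t\le T}\xi_t(\bar G).$$

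**Theorem 4.3.** Let $\alpha=0$, $q\in[1,\infty]$ and $\sigma\in[0,1]$, and let $T$ exceed a universal constant. The minimax regret against admissible adaptive adversaries that ensure $\sigma_q\le\sigma$ is

$$\widetilde\Theta\big(T^{2/3}+T\sigma^{q/(q+3)}\big),$$

where the exponent is $1$ for $q=\infty$.

## 5 Discussion and Future Work

We have determined, up to logarithms, how regret depends on the horizon, the variability and the curvature when the adversary is adaptive. We have not optimized the dependence on memory, input dimension or stability margin.

The lower bound limits reductions from nonlinear control that treat the linearization as an arbitrary adaptive sequence. It does not show that linearizations of a smooth plant are equally hard. There, $A_t$ and $w_t$ come from one differentiable map, whereas (3.1) chooses them separately. A reduction that keeps the linear dependence on $\sigma$ will have to use structure of this kind.

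Our adversary also reacts as soon as the state becomes large. It would be interesting to determine the rate when its observations are delayed, as a function of the delay and the stability margin.

## A Lower Bounds

In this appendix, $C$ and $C'$ denote universal constants.

### A.1 Properties of the Cost

Put $y=x-\frac12$ and $v=u+\frac12$. Expanding the squares gives $c^\alpha(x,u)=\frac12+y-v+Q(y,v)$, where

$$Q(y,v)=\alpha(y^2+v^2)+(1-\alpha)\Big(\tfrac12(y-v)^2+(|y|-\tfrac12)_+^2\Big).$$

Each of $\alpha y^2$, $\frac12(y-v)^2$ and $(|y|-\frac12)_+^2$ is at most $Q$. Fix $\delta\le1/8$, and write $\beta=\max\{\alpha,\delta\}$ and $\varphi=\varphi_\alpha(\delta)=\delta^2/\beta$. Then

$$\beta y^2\le Q+\varphi,\qquad \delta|y|\le Q/4+2\varphi,\qquad |v|\le Q/8+13. \tag{A.1}$$

The first inequality is immediate if $\beta=\alpha$. If $\beta=\delta$, it follows from $y^2\le2Q+\frac12$ and $\varphi=\delta$. The second follows from the first and $\delta|y|\le\beta y^2/4+\varphi$. The third follows from $|v|\le|y-v|+|y|\le(\sqrt2+1)\sqrt Q+\frac12$.

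Consider any scalar system with $B_t=1$. Mark a comparator's trajectory by stars, and write $Q_t=Q(y_t,v_t)$. Both trajectories satisfy $y_{t+1}-v_t=A_tx_t+w_t-1$, and they have the same initial state. Summing the costs gives

$$\mathrm{Regret}_T\ \ge\ v_T^*-v_T+\sum_{t<T}A_t(y_t-y_t^*)+\sum_{t\le T}(Q_t-Q_t^*). \tag{A.2}$$

On $\mathcal Z_0$, use the comparator $u_t^*=-x_t^{\rm nat}/2$. It has $v_t^*\ge0$, $Q_1^*=\frac12$, $Q_2^*\le\frac14$, and $Q_t^*=0$ afterwards. By (A.1) and (A.2), the regret is at least $\frac78\sum_tQ_t-14$. An algorithm with expected regret at most $E$, where $E\ge1$, therefore satisfies

$$\mathbb E_{\mathcal Z_0}\sum_{t\le T}Q_t\le18E. \tag{A.3}$$

### A.2 Properties of the Adversary

Call a round *exceptional* if it is loud and precedes $\tau$. There are at most $N$ exceptional rounds. Every loud round has $Q_t\ge(1/\delta-\frac12)^2\ge1/(2\delta^2)$.

**Lemma A.1.** The adversary $\mathcal Z_\chi(\delta,N)$ is admissible. For $\bar G=(a^i)_{i\ge0}$ and every $q\ge1$, every trajectory satisfies

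$$\max_t\xi_t(\bar G)\le2\delta,\qquad \sum_t\xi_t(\bar G)^q\le N(4\delta)^q .$$

*Proof.* We have $|A_t|\le\delta$ and $|w_t|\le2+\delta/2$. Hence $|x_t^{\rm nat}|\le3$ and $|G_t^{[i]}|\le2^{-i}$, which gives admissibility.

If no exceptional round has occurred by time $t$, then $\xi_t=0$. Otherwise, let $j\le t$ be the latest one. Then $G_t^{[i]}=a^i$ for $i\le t-j$, and $G_t^{[i]}=0$ for larger $i$. Thus $\xi_t\le2\delta^{t-j+1}$. Each exceptional round contributes at most $\sum_{i\ge1}(2\delta^i)^q\le(4\delta)^q$ to the sum. ∎

**Lemma A.2.** There is a universal $\delta_0\in(0,1/8]$ such that, for $\delta\le\delta_0$, every trajectory against $\mathcal Z_\chi(\delta,N)$ satisfies

$$\mathrm{Regret}_T\ge\chi S+T\varphi\Big(\frac1{32}-2\cdot\mathbf 1\{\tau\le T\}\Big)-C,\qquad S=\delta\sum_{\substack{t<\min\{\tau,T\}\\ t\text{ quiet}}}y_t .$$

*Proof.* **The comparator.** Set

$$\kappa=\frac{\delta}{8\beta}\le\frac18,\qquad \bar z=\frac{1-a/2}{1-a},\qquad M=-\frac{1/2+\chi\kappa}{\bar z}.$$

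Since $|\bar z-1|\le\delta$, we have $|M|\le1$. We compare with $u_t^*=Mx_t^{\rm nat}$. Let $z_t=x_t^{\rm nat}-\bar z$ and $\eta_t=y_t^*+\chi\kappa$, so that

$$v_t^*=-\chi\kappa+Mz_t,\qquad y_t^*=-\chi\kappa+\eta_t .$$

**Its fluctuations.** In the three cases of (3.1), respectively,

$$z_{t+1}=a(z_t-y_t),\quad 1-\bar z,\quad az_t,$$

$$\eta_{t+1}-Mz_t=a(y_t^*-y_t),\quad 0,\quad ay_t^* .$$

Loud rounds have $|y_t|\ge1$, so in all cases

$$|z_{t+1}|\le\delta(|z_t|+|y_t|),\qquad |\eta_{t+1}|\le|z_t|+\delta(|\eta_t|+\kappa+|y_t|).$$

Also $|z_1|\le2$ and $|\eta_1|\le1$. Taking Euclidean norms over $t\le T$ and rearranging gives

$$\|z\|\le4+2\delta\|y\|,\qquad \|\eta\|\le2\big(1+\|z\|+\delta\kappa\sqrt T+\delta\|y\|\big).$$

By (A.1), $\delta^2y_t^2\le\delta(Q_t+\varphi)$. Moreover, $\delta^2\kappa^2\le\delta\varphi$. Therefore

$$W:=\|z\|^2+\|\eta\|^2\le C'\Big(1+\delta\sum_tQ_t+\delta T\varphi\Big). \tag{A.4}$$

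**Its gain.** Since $\kappa\le\frac12$, we have $(|y_t^*|-\frac12)_+\le|\eta_t|$. Thus

$$Q_t^*\le4\alpha\kappa^2+2(\eta_t^2+z_t^2)\le\varphi/16+2(\eta_t^2+z_t^2).$$

In a nonexceptional round, $-A_ty_t^*=\varphi/8-a\eta_t$, and $\delta|\eta_t|\le\varphi/64+16\eta_t^2$. In an exceptional round, $A_t=0$ and $\delta Q_t\ge\varphi$. So in every round,

$$-A_ty_t^*\ge7\varphi/64-16\eta_t^2-\delta Q_t .$$

Insert these bounds into (A.2), together with $|v_T|\le Q_T/8+13$ and $|v_T^*|\le4$. This gives

$$\mathrm{Regret}_T\ge\sum_{t<T}A_ty_t+\Big(\frac78-\delta\Big)\sum_tQ_t+\frac{3T\varphi}{64}-18W-18 .$$

Choose $\delta_0\le1/8$ so that $18C'\delta_0\le1/64$. By (A.4),

$$\mathrm{Regret}_T\ge\sum_{t<T}A_ty_t+\frac14\sum_tQ_t+\frac{T\varphi}{32}-C .$$

In the first sum, the rounds before $\tau$ contribute exactly $\chi S$. By (A.1), the remaining rounds contribute at least $-\frac14\sum_tQ_t-2T\varphi\mathbf 1\{\tau\le T\}$. ∎

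**Proposition A.3.** Suppose an algorithm has expected regret at most $E$ on $\mathcal Z_0$, where $E\ge1$. Let $\delta\le\delta_0$ and $N=\lfloor5000\,\delta^2E\rfloor$. For one of the two signs, its expected regret against $\mathcal Z_\chi(\delta,N)$ is at least $T\varphi_\alpha(\delta)/64-C$.

*Proof.* Use the same random seed against $\mathcal Z_0$, $\mathcal Z_{+1}$ and $\mathcal Z_{-1}$. All three have the same cost and satisfy $x_{t+1}=u_t+1$ for $t<\tau$. By induction, their states agree through round $\tau$. Thus $\tau$ and $S$ are the same random variables in all three, and $|S|\le T$.

If $\tau\le T$, then on $\mathcal Z_0$ we have $\sum_tQ_t\ge(N+1)/(2\delta^2)>2500E$. Markov's inequality and (A.3) give

$$\Pr(\tau\le T)\le18/2500<1/128 .$$

Choose $\chi$ with $\chi\,\mathbb ES\ge0$ and take expectations in Lemma A.2. ∎

### A.3 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Let $c_0=\min\{\delta_0,1/100\}$. Apply Proposition A.3 with

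$$\delta=c_0\min\Big\{1,\ \max\big\{(\sigma^2T/E)^{1/4},E^{-1/2}\big\}\Big\}\ \ge\ \frac{c_0}2\,\delta_\star(E,\sigma).$$

If $E^{-1/2}$ attains the maximum, then $5000\delta^2E\le\frac12$, so $N=0$ and $\mathrm{Var}_T=0$. Otherwise, Lemma A.1 gives

$$\mathrm{Var}_T\le16N\delta^2/T\le80000\,\delta^4E/T\le\sigma^2 .$$

In both cases, $\varphi_\alpha(\delta)\ge(c_0/2)^2\varphi_\alpha(\delta_\star)$. ∎

*Proof of Corollary 3.2.* For (a), let $E=o(T)$ bound the regret on $\mathcal Z_0$, with $E\ge1$. Take $\sigma^2=E/T$. Then $\delta_\star=1$ and $\varphi_\alpha(1)=1$.

For (b), suppose $|u_t|\le U$. Take $N=0$ and $\delta=\min\{\delta_0,1/(U+1)\}$. By induction, $|y_t|\le U+\frac12$ for all $t$. No round is loud, so $\tau=\infty$ and $A_t\equiv a$. Apply Lemma A.2 with $\chi\,\mathbb ES\ge0$.

For (c), simulate the deterministic algorithm against the adversary and fix the resulting sequence in advance. ∎

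### A.4 Proof of Theorem 4.1

Let $(A_t,w_t)$ be produced by $\mathcal Z_0$ or by (3.1), applied to the first coordinate of a state $(x_t,x'_t)$. Use the dynamics

$$\begin{pmatrix}x_{t+1}\\x'_{t+1}\end{pmatrix}=\begin{pmatrix}A_t&w_t-1\\0&0\end{pmatrix}\begin{pmatrix}x_t\\x'_t\end{pmatrix}+\begin{pmatrix}1\\0\end{pmatrix}u_t+\begin{pmatrix}1\\1\end{pmatrix}$$

and the cost $c^\alpha(x_t,u_t)$. We have $w_1=1$, and $x'_t=1$ for $t\ge2$. Hence the first coordinate obeys the scalar dynamics under every input sequence. The Markov operators are the scalar ones padded with zeros, so the variability is unchanged. The state under zero input has norm at most 4.

For $|k|\le1$, the policy $u_t=kx'_t$ belongs to all three classes. The choice $k=-\frac12$ gives (A.3). In Lemma A.2, use $k=-(\frac12+\chi\kappa)$. Then $v_t^*=-\chi\kappa+Mz_t$ holds with $M=1$, $z_1=\frac12+\chi\kappa$ and $z_t=0$ for $t\ge2$. These values satisfy every inequality on $z$ and $\eta$ in that proof, so the rest of the argument is unchanged.

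Under $K=(0,k)$, each closed-loop matrix has second row zero and first row $(A_t,b)$, with $|A_t|\le\frac12$ and $|b|\le3$. A product of $j$ such matrices has norm at most $7\cdot2^{-j}$. ∎

## B Analysis of the Algorithm

Fix a sequence satisfying Assumptions 1–3, an interval $I=[r,s]$, and an operator $\bar G$ attaining the variability under consideration. We may assume $\|\bar G^{[i]}\|_{\rm op}\le R_G\rho^i$, because projecting each block onto this convex set increases no $\xi_t(\bar G)$. Then $\xi_t:=\xi_t(\bar G)\lesssim1$.

Outside $[T]$, set $\xi_t=0$ and $\gamma_t=0$. This also defines the updates in the last $h$ rounds. Let $I_{\rm act}$ be the set of active rounds of $I$, and let $\varepsilon_t=\|\widehat G_t-\bar G\|$.

### B.1 The Cost of Probing

**Lemma B.1.** The following hold.

(a) A completed probe of level $k$, occupying a set $\mathcal P$ of rounds, has $\|Y-\bar G\|\le\nu2^{-k}+\sum_{t\in\mathcal P}\xi_t$.

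(b) In active rounds, $c_t(x_t,u_t)$, $\varepsilon_t$ and the norms of $f_t,\gamma_t,\gamma'_t,\hat g_t,\tilde g_t$ are all $\lesssim1$.

(c) The number of inactive rounds and their total cost are both $\lesssim pT$.

*Proof.* Impulses have norm at most $2^J\le\sqrt T$ and are at least $h$ rounds apart. All other inputs have norm at most $R$. In (2.1), those other inputs contribute at most $R_GR$. Impulses at lags $i\ge h$ contribute at most $R_G\rho^h\sqrt T\le R_G$. Thus $x_{t+1}$ is the response to at most one impulse at a lag below $h$, plus a vector of norm at most $X$.

During a probe, this gives $\|Y^{[i]}e_j-G^{[i]}_{t_j+i}e_j\|\le2^{-k}X$. The $\ell$ times $t_j+i$ enumerate $\mathcal P$, which proves (a).

It follows that $\|Y_0\|\lesssim1$. Since $\|\widehat G-Y_0\|\le3\nu$, all estimates have norm $\lesssim1$. In an active round, the states in $f_t$ have norm at most $X$ and the inputs have norm at most $R$. Assumption 3 now gives (b).

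There are at most $d_u(T/n_0+1)$ impulses, and each makes at most $h+m+1$ rounds inactive. The cost in round $t$ is $\lesssim1$ plus the squared norms of the impulses in $[t-h,t]$. The squared norms of all impulses sum to at most

$$d_u\sum_{k\le J}4^k(T/n_k+1)\lesssim pT .$$

This proves (c). ∎

Since costs are nonnegative, Lemma B.1 implies

$$\mathrm{Regret}_I\lesssim pT+|I|. \tag{B.1}$$

### B.2 Error Sensitivity

**Lemma B.2.**
$$\mathrm{Regret}_I\lesssim pT+\sqrt T+\sum_{t\in I}\xi_t+\sum_{t\in I_{\rm act}}\varphi_\alpha(\varepsilon_t).$$

*Proof.* Fix a DRC comparator with parameter $M$ and trajectory $(x_t^*,u_t^*)$. Let $\Delta_t=u_t-u_t^*$. We have $\|u_t^*\|\le R$, so $\|\Delta_t\|\le2R$ unless $u_t$ is an impulse.

**Linearization.** In an active round, Assumption 3 gives

$$c_t(x_t,u_t)-c_t(x_t^*,u_t^*)\le\langle\gamma_t,x_t-x_t^*\rangle+\langle\gamma'_t,\Delta_t\rangle-\alpha\|\Delta_t\|^2 .$$

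By (2.1), $x_t-x_t^*=\sum_iG_{t-1}^{[i]}\Delta_{t-1-i}$. The lags $i\ge h$ contribute a vector of norm at most $R_G(R+\max\{R,\sqrt T\})/T\lesssim T^{-1/2}$.

The remaining terms are $\langle\gamma_t,G_{t-1}^{[t-1-t']}\Delta_{t'}\rangle$, with $t$ active and $1\le t-t'\le h$. Each has absolute value $\lesssim1$, since $u_{t'}$ is not an impulse. We replace the condition $t\in I$ by $t'\in I_{\rm act}$. This adds or removes only pairs that straddle an endpoint of $I$ or have $t'$ inactive. There are $\lesssim pT$ such pairs. Define

$$g_t=\gamma_t'+\sum_{i<h}(G_{t+i}^{[i]})^\top\gamma_{t+i+1}.$$

Including the inactive rounds by Lemma B.1(c), the regret against this comparator is at most

$$\widetilde O(pT+\sqrt T)+\sum_{t\in I_{\rm act}}\big(\langle g_t,\Delta_t\rangle-\alpha\|\Delta_t\|^2\big). \tag{B.2}$$

**Gradient error.** Comparing both sets of blocks with $\bar G$ gives $\|g_t-\hat g_t\|\lesssim\varepsilon_t+\sum_{i<h}\xi_{t+i}$. For $b\ge0$ and $0\le z\le2R$, we have $bz-\alpha z^2\le\min\{2Rb,b^2/(4\alpha)\}$. Hence

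$$\langle g_t-\hat g_t,\Delta_t\rangle-\alpha\|\Delta_t\|^2\lesssim\varphi_\alpha(\varepsilon_t)+\sum_{i<h}\xi_{t+i}. \tag{B.3}$$

**Clipping.** The projection property gives $\langle o_t,u_t-u_t^*\rangle\ge0$. By Cauchy–Schwarz, $\langle\tilde g_t,\theta_tf_t-u_t\rangle\ge0$. Therefore

$$\langle\hat g_t,\Delta_t\rangle\le\langle\tilde g_t,\Delta_t\rangle\le\langle\tilde g_t,\theta_tf_t-u_t^*\rangle. \tag{B.4}$$

**Representing the comparator.** Let $\theta^*$ be the matrix of the linear map

$$\theta^*f_t=\sum_{i<m}M^{[i]}\Big(x_{t-i}-\sum_{j<h}\bar G^{[j]}u_{t-i-1-j}\Big).$$

Its Frobenius norm is at most $\sqrt{d_u}R_M(1+hR_G)$, so $\theta^*\in\Theta$. For active $t$, every input in this expression has norm at most $R$. Substituting (2.1), and bounding the lags $j\ge h$ as before, gives

$$\|\theta^*f_t-u_t^*\|\lesssim T^{-1/2}+\sum_{i<m}\xi_{t-i-1}. \tag{B.5}$$

**Gradient descent.** Nonexpansiveness of the projection implies, for active $t$,

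$$\langle\tilde g_t,(\theta_t-\theta^*)f_t\rangle\le\frac{\sqrt T}2\Big(\|\theta_t-\theta^*\|_F^2-\|\theta_{t+h+1}-\theta^*\|_F^2\Big)+\frac{\|\tilde g_t\|^2\|f_t\|^2}{2\sqrt T}.$$

The difference in parentheses is zero for inactive $t$. It telescopes over $I$ within each residue class modulo $h+1$, so

$$\sum_{t\in I_{\rm act}}\langle\tilde g_t,(\theta_t-\theta^*)f_t\rangle\lesssim\sqrt T. \tag{B.6}$$

Insert (B.3)–(B.6) into (B.2). Each $\xi_t$ appears at most $h+m$ times. At most $h+m$ of the indices lie outside $I$, and those terms are $\lesssim1$. ∎

### B.3 Estimation of the Markov Operator

Let $t\in I_{\rm act}$ and $j\le J$. If $t-r\ge n_j$, then the latest probe of level at least $j$ started in $[t-n_j,t-1]$. It ended before $t$, because rounds within a probe are inactive. This probe lies in $I$ and supplied the current $Y_j$. Define $b_{t,j}$ as the sum of $\xi_{t'}$ over its rounds. If $t-r<n_j$, set $b_{t,j}=0$.

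**Lemma B.3.** For every $k\le J$ and $t\in I_{\rm act}$,

$$\varepsilon_t\lesssim2^{-k}+\big(p(t-r+1)\big)^{-1/2}+\sum_{j\le k}b_{t,j}. \tag{B.7}$$

Let $\mathcal P_j$ be the set of rounds in probes of level at least $j$. For every $q\ge1$,

$$\sum_{t\in I_{\rm act}}b_{t,j}^q\le n_j\,\ell^{q-1}\sum_{t\in I\cap\mathcal P_j}\xi_t^q . \tag{B.8}$$

*Proof.* Recall that $n_0\lesssim1/p$. If $t-r<n_0$, then (B.7) follows from $\varepsilon_t\lesssim1$. Otherwise, let $k'$ be the largest index at most $k$ with $n_{k'}\le t-r$. Lemmas B.1(a) and 3.3 give

$$\varepsilon_t\le4\nu2^{-k'}+2\sum_{j\le k'}b_{t,j}.$$

Either $k'=k$, or $n_{k'+1}\ge t-r+1$ and so $2^{-k'}\le2\sqrt{n_0/(t-r+1)}$. This proves (B.7).

For (B.8), apply Hölder's inequality to the $\ell$ terms of $b_{t,j}$. The probes are disjoint, and each supplies $Y_j$ for at most $n_j$ rounds. ∎

### B.4 Proofs of Theorems 3.4 and 4.2

*Proof of Theorem 3.4.* If $\delta_I=1$, use (B.1). Otherwise, put $\lambda=(\mathrm{Var}_I/p)^{1/4}<1$. Lemma B.3 with $q=2$, Minkowski's inequality and the bound on the harmonic sum give

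$$\bar\varepsilon:=\Big(\frac1{|I|}\sum_{t\in I_{\rm act}}\varepsilon_t^2\Big)^{1/2}\lesssim2^{-k}+(p|I|)^{-1/2}+2^k\lambda^2 .$$

Choose the largest $k\le J$ with $2^k\lambda\le1$. Then $2^k\lambda^2\le\lambda$ and $2^{-k}\le2\lambda+2(pT)^{-1/2}$. Hence $\bar\varepsilon\lesssim\delta_I$.

By Cauchy–Schwarz, $\sum_{t\in I_{\rm act}}\varphi_\alpha(\varepsilon_t)\le|I|\varphi_\alpha(\bar\varepsilon)$ and $\sum_{t\in I}\xi_t\le|I|\sqrt{\mathrm{Var}_I}$. Lemma B.2 yields

$$\mathrm{Regret}_I\lesssim pT+\sqrt T+|I|\sqrt{\mathrm{Var}_I}+|I|\varphi_\alpha(\delta_I).$$

The two middle terms are absorbed, because

$$|I|\varphi_\alpha(\delta_I)\ge|I|\delta_I^2\ge|I|\sqrt{\mathrm{Var}_I}+1/p,\qquad \sqrt T\le pT+1/p .$$

This proves the theorem. ∎

*Proof of Theorem 4.2.* The numbers $\xi_t$ depend only on the matrices, so they do not depend on $\omega$. Each round belongs to $\mathcal P_j$ with probability at most $\ell/n_j$. By (B.8) with $q=1$,

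$$\mathbb E\sum_{t\in I_{\rm act}}b_{t,j}\le\ell\sum_{t\in I}\xi_t\le\ell\,|I|\sqrt{\mathrm{Var}_I}.$$

Apply (B.7) with $k=J$, noting that $2^{-J}\le2(pT)^{-1/2}$. For $b,b'\ge0$ we have $\varphi_\alpha(b+b')\le4\varphi_\alpha(b)+2b'$. Lemma B.2 therefore gives

$$\mathbb E[\mathrm{Regret}_I]\lesssim pT+\sqrt T+|I|\sqrt{\mathrm{Var}_I}+\sum_{t\le T}\varphi_\alpha\big((pt)^{-1/2}\big).$$

The last sum is $\lesssim\min\{\sqrt{T/p},1/(\alpha p)\}\le E_0$. Also $\sqrt T\le E_0=pT$. ∎

## C Minimax Rates

The scalar lower bounds embed in any dimensions. Pad the dynamics with zeros and charge $\alpha$ times the squared norm of the additional inputs. Those inputs reveal nothing and can only increase the learner's cost.

### C.1 Proof of Theorem 3.5

Write $F(E,\sigma)=T\varphi_\alpha(\delta_\star(E,\sigma))$. For $E\in[1,T]$, Theorem 3.4 with $p=E/T$ gives regret $\lesssim E+F(E,\sigma)$ whenever $\mathrm{Var}_T\le\sigma^2$.

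**Part (a).** Let

$$E_0=\min\{T^{2/3},\sqrt{T/\alpha}\},\qquad E_1=T\min\{\sigma^{2/5},(\sigma/\alpha)^{2/3}\},\qquad E=\max\{E_0,E_1\}.$$

Then $\sqrt T\le E\le T$. The number $E_0$ is the fixed point of the decreasing map $z\mapsto T\varphi_\alpha(z^{-1/2})$. For $\sigma>0$, the number $E_1$ is the fixed point of the decreasing map $z\mapsto T\varphi_\alpha((\sigma^2T/z)^{1/4})$. It follows that

$$\mu=\max\{E^{-1/2},(\sigma^2T/E)^{1/4}\}\quad\text{satisfies}\quad T\varphi_\alpha(\mu)=E .$$

Since $E\le T$, we have $\mu\le1$. Thus $\mu\le\delta_\star(E,\sigma)\le2\mu$, and $E\le F(E,\sigma)\le4E$. This proves the upper bound.

For the lower bound, an algorithm either has expected regret above $E$ on $\mathcal Z_0$, or has expected regret at least $cE-C$ against the adversary of Theorem 3.1. The additive constant is absorbed because $E\ge\sqrt T$. The claim about deterministic algorithms follows from Corollary 3.2(c), since Algorithm 2 is deterministic.

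**Part (b).** The function $\mathcal R_{\mathcal A}$ is nondecreasing. It is nonnegative, as the cost $\alpha\|u\|^2$ shows. If $\mathcal R_{\mathcal A}(0)>T$, any $p$ works by (B.1). Otherwise, take $E=\max\{1,\mathcal R_{\mathcal A}(0)\}$ and $p=E/T$. For every $\sigma$ we have $E\le1+\mathcal R_{\mathcal A}(\sigma)$, and Theorem 3.1 gives $F(E,\sigma)\le(\mathcal R_{\mathcal A}(\sigma)+C)/c$. ∎

### C.2 Proof of Theorem 4.3

Let $p=\max\{T^{-1/3},\sigma^{q/(q+3)}\}$.

**Lower bound.** We may assume that the expected regret on $\mathcal Z_0$ is at most $E=pT$. Apply Proposition A.3 with $\delta=c_0p$, where $c_0$ is as in Appendix A.3. It gives regret at least $c_0pT/64-C$, with $N\le p^3T/2$.

If $p=T^{-1/3}$, then $N=0$ and $\sigma_q=0$. Otherwise, Lemma A.1 gives

$$\sigma_q^q\le N(4\delta)^q/T\le p^{q+3}=\sigma^q$$

for finite $q$, and $\sigma_\infty\le2\delta\le\sigma$ for $q=\infty$.

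**Upper bound.** Run Algorithm 2 with this $p$. Take $k=\lfloor\log_2(1/p)\rfloor$, which is at most $J$ because $p^3T\ge1$. For $j\le k$ we have $n_j\lesssim p^{-3}$. By (B.8) and Hölder's inequality,

$$\frac1T\sum_{t\text{ active}}b_{t,j}\le\ell\,n_j^{1/q}\sigma\lesssim p^{-3/q}\sigma\le p .$$

For $q=\infty$, the same conclusion follows from $b_{t,j}\le\ell\sigma$. Now (B.7) gives $\sum_{t\text{ active}}\varepsilon_t\lesssim pT+\sqrt{T/p}\le2pT$. Finally, $\sum_t\xi_t\le T\sigma\le pT$ and $\sqrt T\le pT$. Lemma B.2 therefore bounds the regret by $\widetilde O(pT)$. ∎
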